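\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=80pt]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{expl}[theorem]{Example}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newenvironment{example}{\begin{expl}\rm}{\hfill$\blacklozenge$\end{expl}}
\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\textbf{The Propensity to Disrupt in Convex $k$-Additive Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gilles and Mallozzi showed that the Gately and Shapley values coincide on $k$-games. If such a game is convex, this allocation holds every coalition's propensity to disrupt to at most $k-1$. We determine how far this guarantee extends to convex $k$-additive games, in which coalitions of up to $k$ players may have dividends of either sign. It survives exactly for $k \leqslant 3$. We construct $n$-player games of this kind in which no imputation keeps all propensities below $\frac13 \min \{ n , \lfloor k/2 \rfloor^2 \} -1$. This is sharp up to a constant factor: we prove that every convex $k$-additive game has a Core imputation at which all propensities are at most $(k-1)^2$, whatever the number of players. No additive value comes close. With sufficiently many players, the best guarantee that an additive value can give on these games is $(3+2\sqrt2\,)^k$, up to factors polynomial in $k$.
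\end{abstract}

\begin{description}
\item[Keywords:] Cooperative game; propensity to disrupt; Gately value; Shapley value; Core.
\item[JEL classification:] C71
\end{description}

\section{Introduction: Gately's criterion for coalitions}

\citet{Gately1974} proposed to judge an allocation by what happens when a player walks away from it. The player's \emph{propensity to disrupt} is the loss inflicted on the others divided by the player's own loss. The imputation that minimises the largest of these ratios is the \emph{Gately value}, whose uniqueness was examined by \citet{SA2019}. \citet{LV1976} applied the same criterion to all coalitions, which led to their Disruption Nucleolus, and \citet{CRS1978} related it to mixtures of a game and its dual, called mollifiers. We refer to the smallest bound that can be imposed on the propensities of all coalitions at once as the \emph{disruption index} of the game.

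\citet[Theorem 5.9]{GM2023} proved that the Gately value equals the Shapley value on the $k$-games of \citet{Brink2023}, in which only coalitions of exactly $k$ players have non-zero Harsanyi dividends. For convex $k$-games this has a strong consequence. The Gately value then solves the minimax problem for coalitions as well as for individuals, and the disruption index is $k-1$, however many players there are.

We ask how much of this is due to the small size of the interacting groups. The natural domain for this question is that of the convex \emph{$k$-additive} games \citep{Grabisch1997}, whose dividends vanish on coalitions of more than $k$ players. If all dividends are non-negative, the bound $k-1$ is obtained by sharing each dividend equally. Convexity does, however, allow negative dividends, and then the dividends can no longer be treated one at a time.

\paragraph{A quadratic lower bound and its sharpness}

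We construct convex $k$-additive games on $n$ players with a disruption index of at least $\frac13 \min \{ n , \lfloor k/2 \rfloor^2 \} -1$. For Gately's original, individual criterion we find the exact worst case over all $n$. It is a number $\Lambda_k$, asymptotically about $0.173\,k^2$, which exceeds $k-1$ for every $k \geqslant 4$ (Theorem \ref{thm:lower}).

Our main theorem shows that no construction can do better than this by more than a constant factor: the disruption index of every convex $k$-additive game is at most $(k-1)^2$ (Theorem \ref{thm:upper}). Together with a classical bound in terms of $n$, this shows that the worst case has order $\min \{ n,k^2 \}$. We do not determine the optimal constant for coalitions when $k \geqslant 4$.

Neither of the two values that coincide on $k$-games achieves a quadratic bound. The Gately value can leave the Core already for $k=3$, as Gilles and Mallozzi observed. The Shapley value stays in the Core, but its worst case over all $n$ grows as $(3+2\sqrt2\,)^k$ up to polynomial factors, and no additive value improves on it (Theorem \ref{thm:shapley}).

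\paragraph{Relationship with earlier work}

The disruption index of a convex game is the Minkowski measure of asymmetry of its Core. The classical Minkowski--Radon inequality \citep[see][]{Grunbaum1963} therefore bounds it by $n-1$. \citet{BY2026} recently bounded this measure for polytopes in terms of a different parameter, their depth complexity. We are not aware of an earlier bound for convex $k$-additive games with signed dividends that is independent of $n$.

Our proofs use several known tools. The lower bound rests on the multilinear extension of \citet{Owen1972} and on an extremal problem of Chebyshev \citep[Section 7.72]{Szego1975}. The upper bound passes repeatedly to faces of the Core \citep{Shapley1971,GS2008}, chosen at random as in the face walks of \citet{BHR1999}. It ends by applying Markov's inequality to an averaged polynomial, a method familiar from \citet{NS1994}. The new step is the construction of that polynomial. Its values are bounded by the average loss of the departing coalitions, while its slope at zero approximates the average loss of the players who stay behind.

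\paragraph{Structure of the paper}

Section 2 presents an example. Section 3 introduces the disruption index and collects its elementary properties. Section 4 proves the lower and upper bounds, and Section 5 treats the Gately value, the Shapley value and other additive values.

\section{An illustrative example: A partnership with overlapping gains}

Consider nine partners, any four of whom can carry out one project worth $1$. A coalition of $s$ partners earns $\binom s4$, so this is a $4$-game with a total worth of $126$. The Gately value pays $14$ to each partner. If one of them leaves, the other eight earn $70$ instead of $112$. Her propensity to disrupt is $42/14=3$.

No coalition has a higher propensity. Indeed, each project is shared equally among its four members. When a departure cancels a project, those who leave lose at least $\frac14$ and those who stay lose at most $\frac34$.

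\paragraph{Introducing negative dividends}

Now suppose that every pair of partners also makes a saving of $1$. These savings overlap, and every triple carries a correction of $-1$. The worth of $s$ partners becomes $\binom s2 - \binom s3 + \binom s4$:
\[
\begin{array}{l|ccccccccc}
s & 1&2&3&4&5&6&7&8&9 \\ \hline
\mbox{worth} & 0&1&2&3&5&10&21&42&78 \\
\mbox{increment} & 0&1&1&1&2&5&11&21&36
\end{array}
\]
The increments never decrease, so the game is convex. No dividend involves more than four partners. Nevertheless, every imputation pays some partner $x_i \leqslant 26/3$, and her departure costs the others $36-x_i \geqslant 82/3$. Her propensity to disrupt is at least $41/13>3$.

The bound $k-1$ therefore fails for $k=4$. We show below that for large $k$ it fails by a factor of order $k$, and by no more.

\section{Cooperative games and the disruption index}

Let $N= \{ 1, \ldots ,n \}$ with $n \geqslant 2$. A \emph{game} is a function $v \colon 2^N \to \mathbb R$ with $v(\varnothing)=0$. We write $v_i=v(\{i\})$ and $M_i(v)=v(N)-v(N \setminus \{i\})$. The \emph{unanimity game} $u_Q$ of a coalition $Q \neq \varnothing$ has worth $1$ on supersets of $Q$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_Q \Delta_Q(v) \, u_Q$, whose coefficients are its \emph{dividends}. We say that $S$ \emph{splits} $Q$ if both $Q \cap S$ and $Q \setminus S$ are non-empty. Throughout, $k \geqslant 2$ is an integer.

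\begin{definition}
A game $v$ is
\begin{itemize}
\item \textbf{convex} if $v(S \cup T)+v(S \cap T) \geqslant v(S)+v(T)$ for all $S,T \subseteq N$;
\item \textbf{additive} if $v(S)=\sum_{i \in S} v_i$ for all $S \subseteq N$;
\item \textbf{$k$-additive} if $\Delta_Q(v)=0$ whenever $|Q|>k$.
\end{itemize}
The class of convex $k$-additive games on $N$ is denoted by $\mathbb K^N_k$.
\end{definition}
Convexity is equivalent to the non-negativity of all second differences
\[
v(R \cup \{i,j\})-v(R \cup \{i\})-v(R \cup \{j\})+v(R), \qquad i \neq j, \quad i,j \notin R .
\]
A game is $k$-additive exactly when $v(S)$ is a polynomial of degree at most $k$ in the membership indicators of $S$.

An \emph{allocation} is a vector $x \in \mathbb R^N$ with $x(N)=v(N)$, where $x(S)=\sum_{i \in S}x_i$. It is an \emph{imputation} if $x_i \geqslant v_i$ for all $i$. The \emph{surplus} of $S$ at $x$ is $e(S,x)=x(S)-v(S)$, and the \emph{Core} $C(v)$ consists of the allocations at which no surplus is negative. If $v$ is convex, then for every $S$ there is some $y \in C(v)$ with $e(S,y)=0$. Moreover, the Core then contains the \emph{Shapley value}, given by $\phi_i(v)=\sum_{Q \ni i} \Delta_Q(v)/|Q|$ \citep{Shapley1971}.

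\subsection{Individual and coalitional propensities to disrupt}

The propensity to disrupt of $S$ at $x$ is $e(N \setminus S,x)/e(S,x)$. We state bounds on it in product form, so that zero surpluses need no separate treatment.

\begin{definition}
For a game $v$ and $c \geqslant 0$ let
\[
C_c(v)= \{ x \in C(v) \mid e(N \setminus S,x) \leqslant c \, e(S,x) \mbox{ for all } S \subseteq N \} .
\]
The \textbf{disruption index} of $v$ is $\delta(v)=\inf \{ c \geqslant 1 \mid C_c(v) \neq \varnothing \}$, with $\inf \varnothing = \infty$.
\end{definition}
Since the Core is compact, a finite infimum is attained.

A convex game that is not additive satisfies $\sum_i v_i < v(N) \leqslant \sum_i M_i(v)$. For such a game we let
\begin{equation} \label{eq:gately}
\delta_1(v)=\frac{\sum_i M_i(v)-v(N)}{v(N)-\sum_i v_i} \qquad \mbox{and} \qquad g_i(v)=v_i+\frac{M_i(v)-v_i}{1+\delta_1(v)} .
\end{equation}
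Here $g(v)$ is the \emph{Gately value}, and $\delta_1(v)$ is the common propensity to disrupt at $g(v)$ of the players with $M_i(v)>v_i$. A \emph{convex $k$-game}, where $k<n$, is a non-zero convex game in which only coalitions of size $k$ have non-zero dividends.

The next proposition gathers the elementary benchmarks for our results.

\begin{proposition} \label{prop:basic}
Let $v$ be convex and not additive.
\begin{enumerate}
\item Let $x \in C(v)$ and $c \geqslant 1$. Then $x \in C_c(v)$ if and only if $x-C(v) \subseteq c \, (C(v)-x)$.
\item It holds that $\delta_1(v) \leqslant \delta(v) \leqslant n-1$.
\item If $v$ is $k$-additive with non-negative dividends, then $\phi(v) \in C_{k-1}(v)$.
\item If $v$ is a convex $k$-game, then $g(v) \in C_{k-1}(v)$ and $\delta(v)=\delta_1(v)=k-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The inclusion in (a) says that $x-(y-x)/c \in C(v)$ for all $y \in C(v)$. Equivalently, $y(S)-x(S) \leqslant c \, e(S,x)$ for all such $y$ and all $S$. The maximum of the left-hand side over the Core is $v(N)-v(N \setminus S)-x(S)=e(N \setminus S,x)$. This shows (a).

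If $x \in C_c(v)$, then $M_i(v)-x_i \leqslant c\,(x_i-v_i)$ for every $i$. Summing over $i$ gives $c \geqslant \delta_1(v)$. The Minkowski--Radon inequality states that a compact convex set $K$ of dimension at most $d$ with centroid $x$ satisfies $x-K \subseteq d\,(K-x)$. With (a), this completes the proof of (b).

In the game $u_Q$, the surplus of $S$ at the Shapley value is $|Q \cap S|/|Q|$ if $S$ splits $Q$, and zero otherwise. Hence $\phi(u_Q) \in C_{k-1}(u_Q)$ if $|Q| \leqslant k$. Taking non-negative combinations shows (c).

In a convex $k$-game we have $v_i=0$ for all $i$, and so $\Delta_Q(v)=v(Q) \geqslant 0$ for $|Q|=k$. Also, $M_i(v)=k\,\phi_i(v)$. By (\ref{eq:gately}), $\delta_1(v)=k-1$ and $g(v)=\phi(v)$, the latter being the identity of \citet{GM2023}. Now (d) follows from (b) and (c).
\end{proof}

\noindent
Assertion (a) identifies $\delta(v)$ as the Minkowski measure of asymmetry of the Core.

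\subsection{A dual description}

A \emph{balanced lottery} is a probability distribution $\mu$ on the coalitions other than $\varnothing$ and $N$, such that every player belongs to the drawn coalition $S$ with the same probability $p$. Given $\mu$, we define two linear functions of a game $w$:
\begin{equation} \label{eq:ab}
a(w)=p\,w(N)-\E \, w(S), \qquad b(w)=(1-p)\,w(N)-\E \, w(N \setminus S).
\end{equation}
At every allocation of $w$, these are the expected surpluses of $S$ and of $N \setminus S$. Both are therefore non-negative if $w$ is convex. The theorem of \citet{Bondareva1963} and \citet{Shapley1967} states that $C(w) \neq \varnothing$ if and only if $a(w) \geqslant 0$ for every balanced lottery.

\begin{lemma} \label{lem:dual}
Let $v$ be convex and $c \geqslant 1$. Then $C_c(v) \neq \varnothing$ if and only if $b(v) \leqslant c\,a(v)$ for every balanced lottery.
\end{lemma}

\begin{proof}
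Let $\gamma(S)=v(N)-v(S)-v(N \setminus S) \geqslant 0$. At every allocation, $e(S,x)+e(N \setminus S,x)=\gamma(S)$. Hence $C_c(v)$ is the Core of $w=v+\gamma/(1+c)$, which is a mollifier in the sense of \citet{CRS1978}. Since $\gamma(N)=0$ and $\E\,\gamma(S)=a(v)+b(v)$, we find that $a(w)=(c\,a(v)-b(v))/(1+c)$. The Bondareva--Shapley theorem gives the assertion.
\end{proof}

\section{The disruption index of convex $k$-additive games}

\subsection{A lower bound for every imputation}

The individual criterion turns out to be governed by the quantity
\begin{equation} \label{eq:Lambda}
\Lambda_k=\max_h \ \frac{\int_0^1 t\,h(t)\,dt}{\int_0^1 (1-t)\,h(t)\,dt} ,
\end{equation}
where $h$ ranges over the non-zero polynomials of degree at most $k-2$ that are non-negative on $[0,1]$. We call such polynomials \emph{admissible}.

The solution of (\ref{eq:Lambda}) is classical. Write $k=2q+\epsilon$ with $\epsilon \in \{0,1\}$. Let $P(t)=P_q^{(0,\epsilon)}(2t-1)$ be the shifted Jacobi polynomial and let $\tau$ be its largest zero. Consider Gauss quadrature on $[0,1]$ with $q$ nodes if $\epsilon=0$, and Radau quadrature with $q$ nodes in addition to the node $0$ if $\epsilon=1$. This rule has positive weights, is exact up to degree $k-1$, and has largest node $\tau$. Hence $\int_0^1 (\tau-t)h(t)\,dt \geqslant 0$ for admissible $h$, with equality for $h=t^\epsilon \, (P(t)/(t-\tau))^2$. Thus $\Lambda_k=\tau/(1-\tau)$. In particular,
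\begin{equation} \label{eq:values}
\Lambda_2=1, \quad \Lambda_3=2, \quad \Lambda_4=2+\sqrt3, \quad \Lambda_5=3+\sqrt6, \quad \Lambda_6=4+\sqrt{15}.
\end{equation}
By \citet[Theorem 8.1.2]{Szego1975}, $q \arccos (2\tau-1)$ converges to the first positive zero $j_0 \approx 2.405$ of the Bessel function $J_0$. Consequently, $\Lambda_k/k^2 \to 1/j_0^2 \approx 0.173$.

\begin{theorem} \label{thm:lower}
Let $k \geqslant 2$ and $q=\lfloor k/2 \rfloor$.
\begin{enumerate}
\item The supremum of $\delta_1(v)$ over all $n$ and all non-additive $v \in \mathbb K^N_k$ equals $\Lambda_k$.
\item For every $n \geqslant 2$ there is a symmetric game $v \in \mathbb K^N_k$ with
\[
\delta(v) \geqslant \delta_1(v) \geqslant \tfrac13 \min \{ n,q^2 \} -1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
To show (a), let $v \in \mathbb K^N_k$ be non-additive and let $V(t)=\sum_Q \Delta_Q(v)\,t^{|Q|}$. This is the expected worth of a coalition that contains each player independently with probability $t$. Its second derivative is a sum of expected second differences of $v$, so $V'' \geqslant 0$ on $[0,1]$. Since $V(1)=v(N)$, $V'(0)=\sum_i v_i$ and $V'(1)=\sum_i M_i(v)$, integration by parts gives
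\[
\int_0^1 t\,V''(t)\,dt=\sum_i M_i(v)-v(N), \qquad \int_0^1 (1-t)V''(t)\,dt=v(N)-\sum_i v_i>0 .
\]
Thus $V''$ is admissible and $\delta_1(v) \leqslant \Lambda_k$.

Conversely, for an admissible $h$ define
\[
F(t)=\int_0^t (t-u)\,h(u)\,du \qquad \mbox{and} \qquad v(S)=F(|S|/n).
\]
The polynomial $F$ has degree at most $k$ and is strictly convex on $[0,1]$, with $F(0)=F'(0)=0$. Hence $v \in \mathbb K^N_k$ is not additive, and
\begin{equation} \label{eq:sym}
\delta_1(v)=\frac{n\,[F(1)-F(1-1/n)]-F(1)}{F(1)-n\,F(1/n)} .
\end{equation}
As $n \to \infty$ this tends to $(F'(1)-F(1))/F(1)$, which is the ratio in (\ref{eq:Lambda}). This shows (a).

\medskip\noindent
To show (b), we choose $h$ explicitly. Let $L_j$ be the Legendre polynomials shifted to $[0,1]$. They are orthogonal on that interval, where they satisfy $|L_j| \leqslant 1$ as well as
\[
\int_0^1 L_j^2\,dt=\frac1{2j+1}, \qquad (2j+1)(2t-1)L_j=(j+1)L_{j+1}+jL_{j-1}.
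\]
Let $c_j=q-j$ and $K=\sum_{j=0}^{q-1}(2j+1)\,c_jL_j$. These identities give
\begin{align*}
\int_0^1 K^2\,dt &=\sum_{j=0}^{q-1}(2j+1)\,c_j^2=\sum_{j=1}^q j\,(c_{j-1}^2+c_j^2)=\frac{q(q+1)(q^2+q+1)}6 , \\
\int_0^1 (2t-1)K^2\,dt &=2\sum_{j=1}^q j\,c_{j-1}c_j .
\end{align*}
Taking half the difference, we obtain
\[
\int_0^1 (1-t)K^2\,dt=\frac12 \sum_{j=1}^q j\,(c_{j-1}-c_j)^2=\frac{q(q+1)}4 .
\]
The polynomial $h=K^2/\int_0^1K^2\,dt$ has degree $2q-2$ and is admissible. For this choice,
\begin{equation} \label{eq:F1}
F'(1)=1 \qquad \mbox{and} \qquad F(1)=\frac3{2(q^2+q+1)} \leqslant \frac 3{2q^2} .
\end{equation}
By the Cauchy--Schwarz inequality, $h \leqslant \sum_{j<q}(2j+1)=q^2$ on $[0,1]$. It follows that $F'(1-u) \geqslant \max \{ 0,1-q^2u \}$ for $0 \leqslant u \leqslant 1$, and so
\[
n\,[F(1)-F(1-1/n)]=n\int_0^{1/n}F'(1-u)\,du \geqslant \tfrac12 \min \{ 1,n/q^2 \} .
\]
The numerator in (\ref{eq:sym}) is non-negative and the denominator lies in $(0,F(1)]$. Therefore,
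\[
1+\delta_1(v) \geqslant \frac{n\,[F(1)-F(1-1/n)]}{F(1)} \geqslant \tfrac13 \min \{ n,q^2 \} .
\]
Proposition \ref{prop:basic}(b) completes the proof.
\end{proof}

\noindent
Theorem \ref{thm:lower}(a) gives no upper bound on $\delta$. The next example shows that individual propensities can miss coalitional disruption altogether, even when the Gately and Shapley values coincide.

\begin{example}
Let $v \in \mathbb K^N_k$ be symmetric and not additive, and let $v'$ be a copy of $v$ on a disjoint set $N'=\{ i' \mid i \in N \}$. For $\lambda>0$ define a convex $k$-additive game on $N \cup N'$ by
\[
w(S)=v(S \cap N)+v'(S \cap N')+\lambda \sum_{i \in N} u_{\{i,i'\}}(S).
\]
By symmetry, both $g(w)$ and $\phi(w)$ divide the total worth equally. Formula (\ref{eq:gately}) shows that $\delta_1(w) \to 1$ as $\lambda \to \infty$. However, if $x \in C_c(w)$, the constraints for unions of pairs $\{i,i'\}$ show that $y_i=(x_i+x_{i'}-\lambda)/2$ defines an element of $C_c(v)$. Hence $\delta(w) \geqslant \delta(v)$ for every $\lambda$.
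\end{example}

\subsection{An upper bound independent of the number of players}

For a game $w$ and a coalition $S$, define the \emph{face game} $w^S$ by
\[
w^S(T)=w(T \cap S)+w(T \cup S)-w(S).
\]
In this game the members of $S$ cooperate among themselves, while all other players act as if $S$ had already formed. The next lemma lists the properties that we need.

\begin{lemma} \label{lem:face}
The map $w \mapsto w^S$ is linear and $w^S(N)=w(N)$. Furthermore:
\begin{enumerate}
\item $w^S(T)-w(T)=w^T(S)-w(S)$ for all coalitions $S$ and $T$.
\item If $w$ is convex, then $w^S$ is convex and $w^S \geqslant w$.
\item If $S$ splits $Q$, then $(u_Q)^S=u_{Q \setminus S}$. Otherwise $(u_Q)^S=u_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence is immediate. Both sides of (a) equal $w(S \cap T)+w(S \cup T)-w(S)-w(T)$, which is non-negative if $w$ is convex. The maps $T \mapsto T \cap S$ and $T \mapsto T \cup S$ preserve unions and intersections, so $w^S$ inherits convexity from $w$. This shows (b). Finally, let $w=u_Q$. If $Q \subseteq S$, the three terms in the definition are $u_Q(T)$, $1$ and $-1$. If $Q \not\subseteq S$, they are $0$, $u_{Q \setminus S}(T)$ and $0$. This shows (c).
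\end{proof}

\begin{theorem} \label{thm:upper}
Let $k \geqslant 2$. Every convex $k$-additive game $v$ satisfies $\delta(v) \leqslant (k-1)^2$. If $k=3$, then $\delta(v) \leqslant 2$.
\end{theorem}

\begin{proof}
Fix a balanced lottery $\mu$ and let $a$ and $b$ be as in (\ref{eq:ab}). By Lemma \ref{lem:dual} it suffices to show that $b(v) \leqslant (k-1)^2a(v)$, and that $b(v) \leqslant 2a(v)$ if $k=3$.

Let $S$ and $T$ be independent draws from $\mu$. For any game $w$ define
\[
\Psi(w)=\E \left[ w^{N \setminus S}(T)-w(T) \right] = \E \left[ w^{T}(N \setminus S)-w(N \setminus S) \right] ,
\]
where the second equality is Lemma \ref{lem:face}(a). Since face games preserve the worth of $N$, these two expressions say that
\begin{equation} \label{eq:swap}
\Psi(w)=a(w)-\E\,a \big( w^{N \setminus S} \big)=b(w)-\E\,b \big( w^{S} \big).
\end{equation}
The function $\Psi$ is linear. By Lemma \ref{lem:face}(c), $\Psi(u_{\{i\}})=0$ for every player $i$.

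Now let $\theta \in [0,1]$. Draw coalitions $S_1,S_2,\ldots$ from $\mu$ and coins $\sigma_1,\sigma_2,\ldots \in \{0,1\}$ with $\Pr(\sigma_t=1)=\theta$, all independently. Define random games by $w_0=v$ and
\[
w_t= \begin{cases} (w_{t-1})^{S_t} & \mbox{if } \sigma_t=0, \\ (w_{t-1})^{N \setminus S_t} & \mbox{if } \sigma_t=1. \end{cases}
\]
Writing $\E_\theta$ for the expectation in this process, we let
\[
X_m(\theta)=\sum_{t=0}^{m-1}\E_\theta\,\Psi(w_t) \qquad \mbox{for } m \geqslant 1 .
\]
We establish three properties of $X_m$.

\medskip\noindent
\emph{Claim 1: $0 \leqslant \theta X_m(\theta) \leqslant a(v)$ for all $\theta \in [0,1]$.}

By Lemma \ref{lem:face}(b), every $w_t$ is convex, and $a(w_0) \geqslant a(w_1) \geqslant \cdots \geqslant 0$ along every realisation. The pair $(S_{t+1},\sigma_{t+1})$ is independent of $w_t$. The first equality in (\ref{eq:swap}) therefore gives
\[
\theta X_m(\theta)=\E_\theta \sum_{t=0}^{m-1}\sigma_{t+1}\,[\,a(w_t)-a(w_{t+1})\,].
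\]
The bracketed terms are non-negative and add up to at most $a(v)$. This shows Claim 1.

\medskip\noindent
\emph{Claim 2: $X_m$ is a polynomial in $\theta$ of degree at most $k-2$.}

The process is defined for every initial game and depends linearly on it. We may therefore assume that $v=u_Q$ with $|Q| \leqslant k$. Fix $t$ and condition on $S_1,\ldots,S_t$. For $r \leqslant t$ let $\Pi_r$ be the partition of $Q$ in which two players share a cell if none of $S_1,\ldots,S_r$ separates them. These partitions do not depend on the coins.

By Lemma \ref{lem:face}(c) and induction, $w_r=u_{Q_r}$ for some cell $Q_r \in \Pi_r$. If $\Pi_r=\Pi_{r-1}$, then neither $S_r$ nor its complement splits any cell, so $Q_r=Q_{r-1}$ whatever the coins are. Hence $Q_t$ depends only on those coins $\sigma_r$ for which $\Pi_r \neq \Pi_{r-1}$. There are at most $|\Pi_t|-1$ of them.

If $|\Pi_t|=k$, all cells are singletons and $\Psi(w_t)=0$. Otherwise, $\Psi(w_t)$ is a function of a fixed set of at most $k-2$ coins, so its conditional expectation is a polynomial in $\theta$ of degree at most $k-2$. The distribution of $S_1,\ldots,S_t$ does not involve $\theta$, and averaging over it shows Claim 2.

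\medskip\noindent
\emph{Claim 3: $X_m(0) \to b(v)$ and $X_m(1) \to a(v)$ as $m \to \infty$.}

For $\theta=0$ and $\theta=1$ the sum defining $X_m$ telescopes by (\ref{eq:swap}):
\[
X_m(0)=b(v)-\E_0\,b(w_m), \qquad X_m(1)=a(v)-\E_1\,a(w_m).
\]
By linearity we may again take $v=u_Q$, so that $w_m=u_{Q_m}$. With probability tending to one, every coalition in the support of $\mu$ occurs among $S_1,\ldots,S_m$. In that event no coalition in the support splits $Q_m$. A fresh draw from $\mu$ then contains $Q_m$ with probability $p$ and is disjoint from it with probability $1-p$. Hence $a(w_m)=b(w_m)=0$. Since $a$ and $b$ lie in $[0,1]$ on all unanimity games, Claim 3 follows.

\medskip\noindent
Markov's inequality, rescaled to the unit interval, states that a polynomial $P$ of degree at most $d$ with $0 \leqslant P \leqslant A$ on $[0,1]$ satisfies $|P'| \leqslant d^2A$ on $[0,1]$. By Claims 1 and 2 it applies to $P(\theta)=\theta X_m(\theta)$ with $d=k-1$ and $A=a(v)$. Thus
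\[
X_m(0)=P'(0) \leqslant (k-1)^2a(v).
\]
By Claim 3 we conclude that $b(v) \leqslant (k-1)^2a(v)$.

Finally, let $k=3$. Then $X_m$ is affine and converges to $(1-\theta)b(v)+\theta a(v)$. Claim 1 gives $\theta(1-\theta)\,b(v) \leqslant (1-\theta^2)\,a(v)$. Dividing by $1-\theta$ and letting $\theta \uparrow 1$ yields $b(v) \leqslant 2a(v)$.
\end{proof}

\noindent
The two theorems together determine the order of the worst case.

\begin{corollary} \label{cor:order}
For $n,k \geqslant 2$ let $D(n,k)=\sup \{ \delta(v) \mid v \in \mathbb K^N_k \}$ and $D(k)=\sup_n D(n,k)$.
\begin{enumerate}
\item $\frac16 \min \{ n,\lfloor k/2 \rfloor^2 \} \leqslant D(n,k) \leqslant \min \{ n-1,(k-1)^2 \}$.
\item $\Lambda_k \leqslant D(k) \leqslant (k-1)^2$.
\item $D(k)=k-1$ for $k=2,3$, while $D(k)>k-1$ for every $k \geqslant 4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Additive games have $\delta(v)=1$, and all games have $2\delta(v) \geqslant 1+\delta(v)$. So (a) and (b) follow from Proposition \ref{prop:basic}(b) and Theorems \ref{thm:lower} and \ref{thm:upper}. For $k \leqslant 5$, assertion (c) follows from (\ref{eq:values}) and Theorem \ref{thm:upper}. For $k \geqslant 6$ we have $q=\lfloor k/2 \rfloor \geqslant 3$, and (\ref{eq:F1}) gives $\Lambda_k \geqslant (2q^2+2q-1)/3>2q \geqslant k-1$.
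\end{proof}

\noindent
Convexity cannot be replaced in Theorem \ref{thm:upper} by superadditivity and a non-empty Core.

\begin{example}
Take the three-player game of \citet[Example 4.6]{GM2023}, with $v_i=0$, $v(12)=5$, $v(13)=6$, $v(23)=7$ and $v(N)=9$. It is superadditive and $3$-additive, and $(2,3,4)$ is its only Core imputation. There, coalition $\{1,2\}$ has surplus $0$ and player $3$ has surplus $4$. Hence $\delta(v)=\infty$.
\end{example}

\section{Comparing the Gately value, the Shapley value and the optimum}

On convex $k$-games the Gately and Shapley values both attain the disruption index. On convex $k$-additive games with $k \geqslant 3$ the Gately value offers no general guarantee, since it lies outside the Core of $u_{12}+3u_{345}$ \citep[Example 5.12]{GM2023}. We now show that the Shapley value does offer a guarantee independent of $n$, but that it is exponentially weaker than Theorem \ref{thm:upper}.

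For a game $v$ and a coalition $S$ let
\[
G(s,t)=\sum_Q \Delta_Q(v)\,s^{|Q \cap S|}\,t^{|Q \setminus S|} \qquad \mbox{and} \qquad H=\frac{\partial^2G}{\partial s\,\partial t} .
\]
Thus $G(s,t)$ is the expected worth when, independently, members of $S$ take part with probability $s$ and all other players with probability $t$.

\begin{lemma} \label{lem:triangles}
Let $v \in \mathbb K^N_k$. Then $H$ has total degree at most $k-2$ and is non-negative on $[0,1]^2$. Moreover,
\[
e(S,\phi(v))=\iint_{0 \leqslant t \leqslant s \leqslant 1}H\,ds\,dt, \qquad e(N \setminus S,\phi(v))=\iint_{0 \leqslant s \leqslant t \leqslant 1}H\,ds\,dt .
\]
\end{lemma}

\begin{proof}
The degree bound is clear. The function $H$ is a sum of expected second differences of $v$ over pairs $i \in S$, $j \notin S$, so it is non-negative. The two identities are linear in $v$, and we check them for $u_Q$. If $S$ does not split $Q$, all terms vanish. Otherwise $H=\alpha\beta\,s^{\alpha-1}t^{\beta-1}$ with $\alpha=|Q \cap S|$ and $\beta=|Q \setminus S|$. The integrals are then $\alpha/(\alpha+\beta)$ and $\beta/(\alpha+\beta)$, as required.
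\end{proof}

\noindent
An \emph{additive value} on $\mathbb K^N_k$ is a map $f$ that assigns an allocation to every game in this class and satisfies $f(v+w)=f(v)+f(w)$.

\begin{theorem} \label{thm:shapley}
Let $k \geqslant 2$ and $\rho=3+2\sqrt2$, and define
\[
\underline c=\frac{\rho^{k-2}}{2k(k-1)} \qquad \mbox{and} \qquad \overline c=(k-1)^2\rho^{k-2}.
\]
\begin{enumerate}
\item For every $n$ and every $v \in \mathbb K^N_k$ it holds that $\phi(v) \in C_{\overline c}(v)$.
\item If $n$ is sufficiently large in terms of $k$, there is some $v \in \mathbb K^N_k$ with $\phi(v) \notin C_{\underline c}(v)$.
\item Let $c \geqslant 0$. If some additive value satisfies $f(v) \in C_c(v)$ for all $v \in \mathbb K^N_k$, then so does the Shapley value. In particular, (b) holds for every additive value.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $r=k-2$. To show (a), let $P$ be a polynomial of degree at most $r$ that is non-negative on $[0,1]$. In terms of the shifted Legendre polynomials,
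\[
P=\sum_{j=0}^r(2j+1)\,p_jL_j \qquad \mbox{with} \qquad |p_j|=\left| \int_0^1PL_j\,du \right| \leqslant \int_0^1P\,du .
\]
Laplace's formula states that $L_j(u)=\frac1\pi\int_0^\pi (z+\sqrt{z^2-1}\cos\omega)^j\,d\omega$ with $z=2u-1$. It gives $|L_j(u)| \leqslant \rho^j$ for $-1 \leqslant u \leqslant 0$. Hence
\begin{equation} \label{eq:segment}
\int_{-1}^0P\,du \leqslant (r+1)^2\rho^r\int_0^1P\,du .
\end{equation}
The diagonal $s=t$ bisects every segment in which a line $s+t=\mbox{constant}$ meets the unit square. Parametrise such a segment affinely by $u \in [-1,1]$, with $u>0$ where $t<s$, and apply (\ref{eq:segment}) to the restriction of $H$. Integrating over all segments and using Lemma \ref{lem:triangles} shows (a).

\medskip\noindent
To show (b), let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$ and let
\[
H_0(s,t)=1+\mathsf T_r \big( 1+2(t-s) \big).
\]
On the unit square the argument of $\mathsf T_r$ lies in $[-1,3]$, so $H_0 \geqslant 0$. Define
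\[
\Phi(s,t)=\int_0^s\!\!\int_0^tH_0(s',t')\,dt'\,ds'+\lambda\,(s^2+t^2),
\]
where $\lambda$ is so large that all second partial derivatives of $\Phi$ are non-negative on the square. Fix a coalition $S$ with $|S|=\lfloor n/2 \rfloor$ and let
\[
v(R)=\Phi \left( \frac{|R \cap S|}{|S|} \, , \, \frac{|R \setminus S|}{n-|S|} \right) .
\]
This game is $k$-additive because $\Phi$ has degree at most $k$. It is convex because its second differences are integrals of second partial derivatives of $\Phi$.

As $n \to \infty$, the associated polynomial $G$ converges pointwise to $\Phi$ on the square, by the law of large numbers. All these polynomials have degree at most $k$, so their coefficients converge as well, and $H \to H_0$ uniformly. Since $H_0 \leqslant 2$ where $t \leqslant s$, Lemma \ref{lem:triangles} gives
\[
\lim_{n \to \infty} e(S,\phi(v)) \leqslant 1 .
\]
For $0 \leqslant u \leqslant 1$ we have $\mathsf T_r(1+2u) \geqslant \frac12 \big( 1+2u+2\sqrt{u+u^2}\, \big)^r \geqslant \frac12(\rho u)^r$. Therefore,
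\[
\lim_{n \to \infty} e(N \setminus S,\phi(v))=\int_0^1(1-u)\,[\,1+\mathsf T_r(1+2u)\,]\,du \geqslant \frac12+\frac{\rho^r}{2(r+1)(r+2)}=\frac12+\underline c \, .
\]
Thus $e(N \setminus S,\phi(v))>\underline c \, e(S,\phi(v))$ for all large $n$, which shows (b).

\medskip\noindent
To show (c), let $\bar f$ be the average of $f$ over all relabellings of the players. Then $\bar f$ is additive and anonymous. The set $C_c(v)$ is convex and its definition respects relabelling, so $\bar f(v) \in C_c(v)$ for all $v \in \mathbb K^N_k$.

Let $\lambda \geqslant 0$ and $|Q| \leqslant k$. Core imputations of $\lambda u_Q$ pay nothing outside $Q$, so anonymity gives $\bar f(\lambda u_Q)=\phi(\lambda u_Q)$. Every $v \in \mathbb K^N_k$ satisfies $v+v^-=v^+$, where $v^+$ and $v^-$ are sums of such games. By additivity,
\[
\bar f(v)=\bar f(v^+)-\bar f(v^-)=\phi(v^+)-\phi(v^-)=\phi(v).
\]
Hence $\phi(v) \in C_c(v)$, which shows the assertion.
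\end{proof}

\noindent
For large $k$ and sufficiently many players, any rule that achieves the bound of Theorem \ref{thm:upper} must therefore be non-additive. By the proof of Lemma \ref{lem:dual}, a suitable imputation can be found from a linear programme with one constraint for each coalition. We do not know whether one can be found in time polynomial in $n$ for fixed $k$, nor whether $D(k)=\Lambda_k$ for $k \geqslant 4$.

\end{document}
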